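# Classification with a Network of Unequal and Fallible Agents: Which Crowds of Myopic Classifiers Can Be Made Wise

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a network that must identify the true class among $m$ classes, where agent $i$ can be trained on only $k_i$ of them. On those classes the agent is only top-$\ell_i$ accurate, and on the others its behavior is arbitrary. Existing worst-case guarantees require top-1 accuracy and an agent for every pair of classes. We remove both requirements and determine which crowds can succeed, through an explicit *capacity* that depends only on $m$ and the pairs $(k_i,\ell_i)$. If the capacity is at least $Cm$, the classes can be assigned sequentially so that a distributed min-rule learns the true class almost surely. If it is at most $m/C$, there are classifiers for which no assignment and no safe learning rule succeeds. The constant $C$ depends only on $\max_i\ell_i$. The converse loses a factor $\ln m$ only when accuracy levels are mixed and some agents know fewer than $\ln m$ classes. The theorem extends to every target list size. For identical agents it gives a crowd size of $(m/k)^{2-1/(\ell+1)}$ times an explicit logarithmic factor. For unequal agents it shows that generalists and specialists can succeed together when each group alone is polynomially too small.

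## I. INTRODUCTION

Networks of sensors, robots and edge devices are often asked to recognize many more classes than one device can handle. A natural remedy is to train each device on a few classes and let the network combine the results. Yao and Sundaram [1] showed that such *partially informative* agents can learn the true class from streaming data with a peer-to-peer min-rule.

Their guarantee rests on two assumptions. First, every agent trained on the true class must rank it first in the long run. Second, every pair of classes must share an agent, which takes at least $(m/k)^2$ agents when each knows $k$ of the $m$ classes. They also observed that an agent not trained on the true class can still reject false classes. These *support agents* improve their rate bound, but do not enter their condition for learning.

Real devices are unequal and fallible. Some hold thousands of classes and are only top-5 accurate, while others separate two classes reliably. This leads to our question: for which crowds can the classes be divided among the agents so that the network finds the truth, whatever the classifiers do on classes they have never seen?

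### Contributions

We give a learning rule for top-$\ell$ accurate agents and compute its exact rate. It rejects every class that any safe rule can reject, where a rule is safe if the accuracy assumption alone prevents it from rejecting the truth (Theorem IV.1).

Our main result is a capacity theorem (Theorem IV.3). For an arbitrary crowd and target list size, one explicit quantity decides whether a successful assignment always exists. The criterion is tight up to a constant factor for all crowds with a common accuracy level, which includes the model of [1], and for all crowds whose agents know at least $\ln m$ classes. In the remaining cases it is tight up to $O(\ln m)$.

We draw two consequences. For each fixed $\ell$, exact learning needs only $O((m/k)^{2-1/(\ell+1)})$ top-$\ell$ agents and $O(m/k)$ top-1 agents. This is asymptotically fewer than the number of top-1 agents required in [1]. In addition, the strengths of large and small agents multiply instead of adding (Section V).

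### Related Literature

*Distributed non-Bayesian social learning:* The classical model gives each agent likelihoods for all classes [2]. The min-rule and the method for analyzing it are due to Mitra, Richards and Sundaram [3]. Trained classifiers replace likelihoods in [4], and classifiers on subsets of the classes are used in [1].

*Classification from local experts:* Ahn, Özgür and Pilanci [5] proved that covering all pairs is necessary and sufficient for top-1 experts whose subsets are fixed before an adversary chooses their other outputs. They also showed that about $m/k$ experts suffice, up to a logarithm, when those outputs are uniformly random. We make no such distributional assumption, but we inspect each classifier before choosing the next subset. Output codes [6], [7] can use far fewer classifiers, because the decoder trusts the response of each classifier to every class. Training specialists on the classes that a generalist confuses was explored empirically in [8].

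*Navigable graphs:* Suppose all agents are binary and prefer the class nearer to the truth in some distance. A successful network is then a navigable graph, whose worst-case size is $\Theta(m^{3/2})$ [9]–[11]. This is the closest earlier result. We borrow the grouping of points into cliques from [10], and the charging of edges to neighborhoods with small overlaps from [9], [11]. Larger agents require a sharp estimate of how many eliminations one well-chosen subset can force. We obtain it from dependent random choice [12], the box argument of Erdős [13], and a random thinning of the norm graphs of [14].

## II. PROBLEM FORMULATION

### A. Observation and Agent Model

Let $\Theta$ be a set of $m$ classes. Agents $1,\dots,n$ communicate over a connected undirected graph, and $\mathcal N_i$ is the neighborhood of $i$, including $i$. At time $t$, agent $i$ observes $x_{i,t}$ in a finite set $\mathcal X$. When the true class is $a$, the tuples $(x_{1,t},\dots,x_{n,t})$ are i.i.d. over time with law $P_a$. Correlation across agents is arbitrary.

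Agent $i$ has a *type* $(k_i,\ell_i)$ with $1\le\ell_i<k_i<m$, and we set $\bar\ell=\max_i\ell_i$. The agent is trained on a set $\Theta_i$ of $k_i$ classes. Its classifier has positive priors $p_i(\theta)$ and posteriors $p_i(\theta|x)$ for $\theta\in\Theta_i$, which need not be calibrated. Its score is
$$z_i(\theta,x)=\ln\frac{p_i(\theta|x)}{p_i(\theta)}.$$
We write $u_+=\max\{u,0\}$.

### B. Quality of Classifiers

For $v\in\mathbb R^{\Theta_i}$, let $\operatorname{lead}_i(\theta;v)$ be $v(\theta)$ minus the $\ell_i$-th largest of the other entries of $v$.

**Definition II.1.** The **mean lead** of $\theta\in\Theta_i$ and the **shortlist** of agent $i$ under class $a\in\Theta$ are
$$\Gamma_i^a(\theta)=\operatorname{lead}_i\big(\theta;\mathbb E_a z_i(\cdot,x_{i,1})\big),\qquad W_i(a)=\{\theta\in\Theta_i:\Gamma_i^a(\theta)>0\}.$$

Among any $\ell_i+1$ classes, one with the lowest mean score has a nonpositive lead. Hence $|W_i(a)|\le\ell_i$.

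**Assumption II.2** (Top-$\ell_i$ accuracy). For each agent $i$ and each $\theta\in\Theta_i$, we have $\theta\in W_i(\theta)$.

For $\ell_i=1$, this says that $i$ is a source agent for $\Theta_i$ in the sense of [1]. For $\ell_i\ge2$, the agent's first choice may be wrong on every class. Nothing is assumed about $W_i(a)$ for $a\notin\Theta_i$.

**Definition II.3.** The **candidate set** under class $a$ is
$$\mathcal C(a)=\{\theta\in\Theta:\ \theta\in W_i(a)\text{ for every }i\text{ with }\theta\in\Theta_i\}.$$
The network is **$J$-wise** if $|\mathcal C(a)|\le J$ for all $a$.

Assumption II.2 gives $a\in\mathcal C(a)$. In a 1-wise network, the truth is therefore the only candidate.

**Definition II.4.** A *rule* is any map from observation histories to beliefs on $\Theta$, possibly centralized or randomized. It **rejects** $\theta$ if its belief in $\theta$ tends to zero almost surely. It is **safe** if it does not reject the true class under any laws $(P_a)$ for which the given classifiers satisfy Assumption II.2.

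### C. The Design Problem

A *crowd* is a list of types. A *pool* for the crowd specifies the laws $P_a$ and, for each agent $i$ and each $k_i$-set $B$, the classifier that $i$ would obtain by training on $B$. These classifiers are arbitrary subject to Assumption II.2.

**Definition II.5.** A crowd is **$J$-sufficient** if, in every pool, some assignment $\Theta_1,\dots,\Theta_n$ gives a $J$-wise network.

## III. PROPOSED LEARNING RULES

### A. Local Update

Fix $\gamma\ge0$. Agent $i$ starts from $Z_{i,0}=0$ and updates $Z_{i,t}=Z_{i,t-1}+z_i(\cdot,x_{i,t})$. It sets
$$\hat\pi_{i,t}(\theta)=\min\big\{1,\ \exp\big(\operatorname{lead}_i(\theta;Z_{i,t})-\gamma t-t^{2/3}\big)\big\}\tag{1}$$
for $\theta\in\Theta_i$, and $\hat\pi_{i,t}(\theta)=1$ otherwise. Normalizing $\hat\pi_{i,t}$ gives the local belief $\pi_{i,t}$.

With $\ell_i=1$ and without the two penalty terms, this is the local rule of [1]. The term $t^{2/3}$ resolves ties, and the term $\gamma t$ provides a guaranteed rate.

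### B. Global Update

Starting from uniform beliefs, the agents apply the min-rule of [3]:
$$\mu_{i,t}(\theta)=\frac{\min\{\pi_{i,t}(\theta),\ \min_{j\in\mathcal N_i}\mu_{j,t-1}(\theta)\}}{\sum_{\theta'}\min\{\pi_{i,t}(\theta'),\ \min_{j\in\mathcal N_i}\mu_{j,t-1}(\theta')\}}.\tag{2}$$

### C. Assignment of Classes

The subsets are chosen once, before deployment. An agent trained on more than $\ell_i$ members of $\mathcal C(a)$ must eliminate all but $\ell_i$ of them, even if it has never seen class $a$. One agent can therefore be forced to act as a support agent for many possible true classes at once. Algorithm 1 exploits this, computing candidate sets from the agents trained so far.

> **Algorithm 1: Sequential assignment**
>
> **Input:** A target $J$, a scale $s$, and a partition of the agents into three teams. The scale and teams depend only on $m$, $J$ and the types, and are specified in the Appendix.
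>
> 1. Train Team 1 on the covering of Lemma A.2 at scale $s$.
> 2. Process Team 2 with $j=\bar\ell$, and then Team 3 with $j=J$. Train each agent $i$ on a $k_i$-set $B$ maximizing
> $$\sum_{a}\min\big\{(|\mathcal C(a)|-j)_+,\ (|\mathcal C(a)\cap B|-\ell_i)_+\big\},\tag{3}$$
> and update the candidate sets from its shortlists.

Exact maximization is unnecessary. The proofs find adequate sets $B$ in expected polynomial time.

## IV. ANALYSIS OF CONVERGENCE AND CAPACITY

We first show that the candidate sets describe exactly what a network can learn. All proofs are in the Appendix. Let $\Delta>0$ be the minimum of $\Gamma_i^\theta(\theta)$ over all $i$ and $\theta\in\Theta_i$.

**Theorem IV.1.** *Suppose Assumption II.2 holds, $0\le\gamma<\Delta$, and the true class is $a$. Under (1) and (2), the following hold almost surely for every agent $i$.*

*(i) $\inf_t\mu_{i,t}(a)>0$, and $\mu_{i,t}(\theta)\to0$ for every $\theta\notin\mathcal C(a)$.*

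*(ii) For every $\theta$, with an empty maximum read as zero,*
$$\lim_{t\to\infty}-\frac{\ln\mu_{i,t}(\theta)}{t}=\max_{j:\,\theta\in\Theta_j}\big(\gamma-\Gamma_j^a(\theta)\big)_+ .$$

*Conversely, no safe rule rejects a member of $\mathcal C(a)$ when $a$ is true.*

With $\gamma=0$, the proposed rule is safe. Hence a safe rule that learns every class exists if and only if the network is 1-wise. If $\Delta$ is known, a choice $0<\gamma<\Delta$ rejects every non-candidate at rate at least $\gamma$, however weak the support agents' preferences are.

We now turn to the question of which crowds can be made wise.

**Definition IV.2.** For a type $(k,\ell)$ and a scale $\sigma\ge1$, put
$$\kappa=m/k,\qquad\lambda=\sigma(\sigma/\kappa)^{\ell},$$
and let $\xi>\lambda$ be the solution of $\xi\ln(\xi/\lambda)=\ell\ln\kappa$. The **yield** of the type is
$$\phi(\sigma)=\min\{\sigma,\ \xi,\ k^{\ell}+\lambda\}.$$
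Writing $\phi_i$ for the yield of agent $i$, the **capacity** of the crowd is
$$\mathcal K_J=\min\Big\{\sum_{i:\,\ell_i\le J}k_i,\ \ \min_{J\le\sigma\le m}\Psi(\sigma)\Big\},\qquad\Psi(\sigma)=\frac1\sigma\sum_{i}k_i\,\phi_i(\sigma).$$

To interpret this, suppose that about $\sigma$ candidates remain under each class, so that about $m\sigma$ eliminations are still needed. For $\sigma\le\kappa$, a random subset forces on the order of $k\lambda$ of them. Choosing the subset well raises $\lambda$ to $\xi$, which is essentially an upper quantile of a Poisson variable with mean $\lambda$. The caps $\sigma$ and $k^\ell+\lambda$ arise when the candidate sets are evenly spread and overlap little.

**Theorem IV.3** (Capacity theorem). *There is a constant $C$, depending only on $\bar\ell$, such that the following hold for every crowd and every integer $1\le J\le m/2$.*

*(i) If $\mathcal K_J\ge Cm$, then Algorithm 1 produces a $J$-wise network in every pool.*

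*(ii) Let $\omega=1$ if every agent with $\ell_i<\bar\ell$ satisfies $k_i^{\ell_i}\ge\ln m$, and let $\omega=\ln m$ otherwise. If $\mathcal K_J\le m/(C\omega)$, then there is a pool in which no assignment is $J$-wise.*

Part (i) trains each agent once and needs no advance knowledge of the pool. Part (ii) holds even for a designer who knows the whole pool, and by Theorem IV.1 it applies to every safe rule. When all agents have the same accuracy level, $\omega=1$ without any condition on the $k_i$.

The shortlists may be estimated from data, since the proof of (i) uses only that they have at most $\ell_i$ members. Suppose all mean scores are estimated within $\Delta/8$. Every class left off an estimated shortlist then has mean lead at most $\Delta/4$. With $\gamma=\Delta/2$, the network retains the truth and rejects all but at most $J$ classes at rate at least $\Delta/4$.

## V. CONSEQUENCES FOR SPECIFIC CROWDS

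Implied constants in this section depend only on $\ell$.

### A. Identical Fallible Agents

**Corollary V.1.** *Let $\kappa=m/k$, $\Lambda=\min\{k^\ell,\ln(e\kappa)\}$ and $\sigma^*=(\kappa^\ell\Lambda)^{1/(\ell+1)}$. For $\ell\le J\le m/2$, the smallest $J$-sufficient crowd of type $(k,\ell)$ has size of order*
$$\kappa\,\max\Big\{1,\ \Big(\frac{\kappa}{\max\{J,\sigma^*\}}\Big)^{\ell}\Big\}.$$
*For $J\le\sigma^*$, this equals $\kappa^{2-1/(\ell+1)}\Lambda^{-\ell/(\ell+1)}$. An $\ell$-sufficient crowd of the stated order becomes 1-sufficient after adding $O(\kappa)$ agents of type $(k,1)$.*

Thus narrowing the choice to $\sigma^*$ classes already costs as much, in order, as narrowing it to $\ell$.

Sequential assignment is essential. Suppose the subsets are fixed in advance and some $\ell+1$ classes do not all share an agent. In a pool that ranks these classes first whenever one of them is true, they all remain candidates. A fixed assignment that is always $\ell$-wise therefore needs $\binom m{\ell+1}/\binom k{\ell+1}\ge\kappa^{\ell+1}$ agents. For top-5 agents this is $\kappa^6$, whereas Algorithm 1 needs $O(\kappa^{11/6})$.

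### B. Generalists and Specialists

**Corollary V.2.** *Let all agents have accuracy level $\ell\le m/2$. Put $S=\sum_ik_i$, $Q=\sum_ik_i^{\ell+1}$ and $k_{\max}=\max_ik_i$. For a constant $C'$ depending only on $\ell$, the crowd is $\ell$-sufficient if*
$$QS^\ell\ge C'm^{2\ell+1}\quad\text{and}\quad Q\ge C'mk_{\max}^{\ell},$$
*and it is not $\ell$-sufficient if $QS^\ell\le m^{2\ell+1}/(C'\ln m)^{\ell+1}$.*

The second inequality excludes crowds dominated by a few very large agents. Subject to it, the threshold in the model of [1] is, up to logarithms,
$$\Big(\sum_ik_i^2\Big)\Big(\sum_ik_i\Big)\approx m^3 .$$

For example, agents with $\lceil\sqrt m\rceil$ classes need a crowd of $m^{3/4-o(1)}$, and binary agents need a crowd of order $m^{3/2}$. Together, $O(m^{5/8})$ of the former and $O(m^{11/8})$ of the latter suffice. Each group alone is too small by a factor $m^{1/8-o(1)}$.

## VI. CONCLUSIONS AND FUTURE WORK

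We characterized what a network of fallible, partially informative classifiers can safely learn, and gave a capacity criterion for when a crowd can be organized into such a network.

We do not know whether the factor $\omega$ in Theorem IV.3 can always be removed. Our constants are large and grow quickly with $\bar\ell$, so the case where $\ell_i$ grows with $k_i$ also remains open.

## REFERENCES

[1] T. Yao and S. Sundaram, "Classification with a network of partially informative agents: Enabling wise crowds from individually myopic classifiers," arXiv:2409.19947, 2024.

[2] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, vol. 76, 2012.

[3] A. Mitra, J. A. Richards, and S. Sundaram, "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience," *IEEE Trans. Autom. Control*, vol. 66, 2021.

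[4] V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Learning from heterogeneous data based on social interactions over graphs," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[5] S. Ahn, A. Özgür, and M. Pilanci, "Global multiclass classification and dataset construction via heterogeneous local experts," arXiv:2005.10848, 2020.

[6] T. G. Dietterich and G. Bakiri, "Solving multiclass learning problems via error-correcting output codes," *J. Artif. Intell. Res.*, vol. 2, 1995.

[7] I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi, and P. Parag, "Fundamental limits of distributed multiclass classification from simple binary decisions," arXiv:2607.19334, 2026.

[8] G. Hinton, O. Vinyals, and J. Dean, "Distilling the knowledge in a neural network," arXiv:1503.02531, 2015.

[9] H. Diwan, J. Gou, C. Musco, C. Musco, and T. Suel, "Navigable graphs for high-dimensional nearest neighbor search: Constructions and limits," arXiv:2405.18680, 2024.

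[10] A. Conway et al., "Efficiently constructing sparse navigable graphs," arXiv:2507.13296, 2025.

[11] T. Waizer and Y. Danieli, "The price of almost navigability," arXiv:2609.02498, 2026.

[12] J. Fox and B. Sudakov, "Dependent random choice," *Random Struct. Algorithms*, vol. 38, 2011.

[13] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, vol. 2, 1964.

[14] J. Kollár, L. Rónyai, and T. Szabó, "Norm-graphs and bipartite Turán numbers," *Combinatorica*, vol. 16, 1996.

## APPENDIX

### Proof of Theorem IV.1

The following bounds use the argument of [3].

**Lemma A.1.** *Let $D$ be the diameter of the graph, and let $\eta_t(\theta)=\min_j\min_{0\le u\le t}\pi_{j,u}(\theta)$. For all agents $i,j$ and all $t>D$,*
$$\eta_t(\theta)\le\mu_{i,t}(\theta)\le\frac{\pi_{j,t-D}(\theta)}{\eta_t(a)^{D+1}}.$$

*Proof.* The denominator in (2) is at most $\sum_{\theta'}\pi_{i,t}(\theta')=1$. Since $\mu_{i,0}=\pi_{i,0}$, induction gives the lower bound for all $t\ge0$. Consequently, every denominator up to time $t$ is at least $\eta_t(a)$, because its term for class $a$ is. For the upper bound, apply (2) at agent $j$ at time $t-D$, and then along a walk of length $D$ from $j$ to $i$, using self-loops as needed. ∎

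The scores are bounded, so the law of the iterated logarithm gives $Z_{j,t}=t\,\mathbb E_az_j+o(t^{2/3})$ almost surely. Order statistics are Lipschitz, and hence
$$\operatorname{lead}_j(\theta;Z_{j,t})=t\,\Gamma_j^a(\theta)+o(t^{2/3}).$$
Since $k_j<m$, we also have $\hat\pi_{j,t}/m\le\pi_{j,t}\le\hat\pi_{j,t}$.

If $\theta\notin\Theta_j$ or $\Gamma_j^a(\theta)>\gamma$, then $\hat\pi_{j,t}(\theta)=1$ eventually. This applies to $\theta=a$ at every agent, so $\inf_t\eta_t(a)>0$. If $\Gamma_j^a(\theta)\le\gamma$, then $\pi_{j,t}(\theta)\to0$ and $-t^{-1}\ln\pi_{j,t}(\theta)\to\gamma-\Gamma_j^a(\theta)$. Lemma A.1 now gives (i) and (ii).

For the converse, let $\theta\in\mathcal C(a)$ and replace $P_\theta$ by $P_a$. Assumption II.2 still holds, because $\Gamma_i^a(\theta)>0$ whenever $\theta\in\Theta_i$. A rule that rejects $\theta$ under $P_a$ rejects the true class $\theta$ under the new laws, so it is not safe. ∎

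### Proof of Theorem IV.3(i)

From now on, $c,c_2,C_1,C_3,\dots$ denote positive constants depending only on $\bar\ell$.

For $u>0$, the difference $u\ln(u/\lambda)-\ell\ln\kappa$ has the same sign as $u-\xi$. This gives four facts.

- **(F1)** Since $\lambda\ge\kappa^{-\ell}$, we have $\xi\ge1$. Thus $\max\{1,\min\{\sigma,\lambda\}\}\le\phi(\sigma)\le\sigma$. In particular, $\Psi(m)=\sum_ik_i$.
- **(F2)** $\xi\le\max\{e\lambda,\ell\ln\kappa\}$.
- **(F3)** $\phi(\alpha\sigma)\le\alpha^{\ell+1}\phi(\sigma)$ for $\alpha\ge1$. Indeed, $\lambda$ is multiplied by $\alpha^{\ell+1}$, and $\xi$ by at most this factor.
- **(F4)** If $\sigma<\xi$, then $\sigma>\kappa/e$. Indeed, $\sigma<\xi$ means $\sigma\ln(\kappa/\sigma)<\ln\kappa$. The left side equals $\ln\kappa$ at $\sigma=1$ and increases on $[1,\kappa/e]$.

First, we construct the covering used by Team 1. Define
$$U_i(\sigma)=k_i\min\{1,(k_i\sigma/m)^{\ell_i}\}.$$

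**Lemma A.2.** *There is a constant $C_1$ with the following property. If $1\le s\le m$ and a team satisfies $\sum_iU_i(s)\ge C_1m$, then it has an assignment after which $|\mathcal C(a)|\le\max\{s,\bar\ell\}$ for all $a$, in every pool.*

*Proof.* For some $\ell$, the agents with $\ell_i=\ell$ have total weight at least $C_1m/\bar\ell$. We use only these agents, and fill all unused places in the subsets arbitrarily.

Let $g=\max\{1,\lfloor s/\bar\ell\rfloor\}$, and let $w$ be the power of two with $m/g\le w<2m/g$. Then $w\le4\bar\ell m/s$. Split $\Theta$ into $g$ groups of size at most $w$. Index the members of each group by elements of $[w]=\{1,\dots,w\}$, and associate a copy of $[w]^{\ell+1}$ with the group.

Let $h_i$ be the largest power of two not exceeding $k_i/(\ell+1)$. Agent $i$ supplies one cube of side $h_i$ if $h_i\le w$, and $h_i/w$ cubes of side $w$ otherwise. Their total volume is
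$$w^\ell h_i\min\{1,h_i/w\}^\ell\ge c\,w^\ell U_i(s).$$
For large $C_1$, the volume supplied by all agents exceeds $2mw^\ell\ge gw^{\ell+1}$.

Place the cubes in decreasing order of side, without overlap, at dyadically aligned positions. The uncovered region is always a union of aligned cubes of the current side, so all $g$ copies become covered. The owner of a cube $I_1\times\dots\times I_{\ell+1}$ receives the classes of that group indexed by $I_1\cup\dots\cup I_{\ell+1}$. Agent $i$ receives at most $(\ell+1)h_i\le k_i$ classes in total.

Any $\ell+1$ classes of one group now share an agent, which shortlists at most $\ell$ of them. Hence $|\mathcal C(a)|\le\ell g\le\max\{s,\bar\ell\}$. ∎

Next, we bound the progress made by one agent of type $(k,\ell)$. For a family $(F_a)_{a\in\Theta}$ of subsets of $\Theta$, define
$$r=\frac1m\sum_a(|F_a|-\ell)_+,\qquad G(B)=\sum_a(|F_a\cap B|-\ell)_+ .$$
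Let $h=\lfloor k/(\ell+1)\rfloor$, so that $h\ge k/(2\ell+2)$.

**Lemma A.3.** *Some $k$-set $B$ satisfies $G(B)\ge\min\{mr,h\}$.*

*Proof.* Mark $\ell$ elements in each $F_a$ that has more than $\ell$ elements. There are $mr$ pairs $(a,y)$ in which $y$ is an unmarked element of such a set. Choose $\min\{mr,h\}$ pairs, and for each put $y$ and the marked elements of $F_a$ into $B$. This uses at most $(\ell+1)h\le k$ classes, and each pair contributes one to $G(B)$. ∎

Call a type *narrow at scale $s$* if $\phi(s)>e\lambda(s)$. The next lemma is the main step.

**Lemma A.4.** *There is a constant $c_2$ such that, if the type is narrow at scale $s$ and $0<r\le s$, then some $k$-set $B$ satisfies*
$$G(B)\ge\min\big\{mr,\ c_2\,k\,\phi(s)\sqrt{r/s}\big\}.$$

*Proof.* Evaluate $\phi$ and $\lambda$ at $s$. Let $A$ be a sufficiently large constant depending only on $\ell$, and put
$$v=s/r,\qquad x=\ln(\phi/\lambda)>1,\qquad\tau=\Big\lfloor\Big(\frac{\phi}{A\sqrt v}\Big)^{1/\ell}\Big\rfloor,\qquad L=\tau^\ell .$$
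If $\tau=0$, Lemma A.3 suffices. Assume $\tau\ge1$, so that
$$\frac{\phi}{2^\ell A\sqrt v}\le L\le\frac{\phi}{A\sqrt v}.$$
It is enough to find $B$ with $G(B)\ge hL/(\ell+1)$.

*Step 1: Parameters.* Since $\phi\le\xi$, we have $\phi x\le\ell\ln\kappa$. Hence $A\sqrt v$, $L$ and $\lambda$ are all at most $\phi\le\ell\ln\kappa$. In particular, $\kappa\ge e^{A/\ell}$, so taking $A$ large makes $\kappa$ as large as needed.

Also $\lambda=\phi e^{-x}\ge\kappa^{-\ell/A}$, so $s=(\lambda\kappa^\ell)^{1/(\ell+1)}\ge\kappa^{1/4}$ and $r=s/v\ge4\ell$. From $s\ge\phi>\lambda$ we get $s<\kappa$. From $\phi\le k^\ell+\phi/e$ we get $\phi\le2k^\ell$, and thus $\tau\le h$.

Set $\beta=e^{-x}v^{-\ell-1}<1$ and $\epsilon=1/(2\ell+2)$. Since $\ln(4/\beta)\le(2\ell+5)x\sqrt v$, we have $L\ln(4/\beta)\le(2\ell+5)\ell\ln\kappa/A$. For large $A$, therefore,
$$(\beta/4)^{2^\ell L}\ge\kappa^{-\epsilon}.\tag{4}$$

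*Step 2: Bundles.* Call an index $a$ *large* if $|F_a|-\ell\ge r/2$. The sets with large indices have total size at least $mr/2$. Let $d=\lfloor r/(4\ell)\rfloor\ge r/(8\ell)$.

For each class $y$, split the large indices $a$ with $y\in F_a$ into disjoint sets $I$ of size $d$, discarding fewer than $d$ indices. Call each pair $(y,I)$ a *bundle*. At most $mr/4$ incidences are discarded, so there are at least $m$ bundles. For each bundle and each $a\in I$, fix disjoint $d$-element subsets $F_a^1,\dots,F_a^\ell$ of $F_a\setminus\{y\}$.

*Step 3: A random set.* For $j\in[\ell]$ and $u\in[\tau]$, let $R_{j,u}$ consist of $b=\lfloor h/\tau\rfloor\ge h/(2\tau)$ uniform draws from $\Theta$. All draws are independent. Their union $R$ has at most $\ell h$ elements.

Fix a bundle, and let $X$ count the $a\in I$ for which $R$ meets each of $F_a^1,\dots,F_a^\ell$. We claim that
$$\mathbb E\big[X\mathbf 1\{X\ge L\}\big]\ge L/\kappa.\tag{5}$$

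For a cell $\mathbf u\in[\tau]^\ell$, let $f_{\mathbf u}\le X$ count the $a\in I$ such that $R_{j,u_j}$ meets $F_a^j$ for every $j$. These variables have a common law; write $f$ for one of them. Since $bd\le ks\le m$, each $R_{j,u}$ meets a given $d$-set with probability at least $bd/(2m)$. Thus, for $A\ge1/c$,
$$\mathbb Ef\ge d\Big(\frac{bd}{2m}\Big)^\ell\ge\frac{c\lambda}{v^{\ell+1}L}\ge\beta .$$

If $\mathbb E(f-L)_+\ge\beta/2$, then (5) follows, because (4) gives $\beta/2\ge\kappa^{-\epsilon}\ge L/\kappa$.

Otherwise $\sum_{w=1}^L\Pr(f\ge w)\ge\beta/2$. Since $\sum_{w\ge1}4^{-w}<1/2$, some $w\in[L]$ satisfies
$$\Pr(f\ge w)\ge\beta4^{-w}\ge(\beta/4)^w.$$
Let $\tau'=\lceil(L/w)^{1/\ell}\rceil\le\tau$, so that $L\le w\tau'^{\ell}\le2^\ell L$.

Let $p(t_1,\dots,t_\ell)$ be the probability that $f_{\mathbf u}\ge w$ throughout the box $[t_1]\times\dots\times[t_\ell]$. Given all $R_{j',u}$ with $j'\ne j$, the events for the $t_j$ slices in direction $j$ are independent and equally likely. Jensen's inequality gives
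$$p(\dots,t_j,\dots)\ge p(\dots,1,\dots)^{t_j}.$$
Applying this in each direction and using (4),
$$p(\tau',\dots,\tau')\ge(\beta/4)^{w\tau'^{\ell}}\ge\kappa^{-\epsilon}.$$

If an index $a$ is counted in two different cells, then $\ell+1$ of the at most $k$ draws lie in $\bigcup_jF_a^j$, which has at most $s$ elements. The probability that this happens for some $a\in I$ is at most
$$s(s/\kappa)^{\ell+1}=\lambda(\lambda/\kappa)^{2\epsilon}\le(\ell\ln\kappa)^2\kappa^{-2\epsilon}\le\tfrac12\kappa^{-\epsilon}.$$
So with probability at least $\frac12\kappa^{-\epsilon}\ge1/\kappa$, the cells of the box count disjoint sets of at least $w$ indices each. In that event $X\ge w\tau'^{\ell}\ge L$. This proves (5).

*Step 4: Completing the subset.* Sum $X\mathbf 1\{X\ge L\}$ over all bundles. The sum is at most $m^2$, and by (5) its mean is at least $kL\ge2hL$. It is therefore at least $hL$ with probability at least $m^{-2}$. Fix such an outcome.

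Select $h$ bundles with $X\ge L$, or all of them if there are fewer than $h$. In either case their values of $X$ sum to at least $hL$. Let $B$ be a $k$-set containing $R$ and the classes $y$ of the selected bundles, which is possible since $\ell h+h\le k$.

The pairs $(y,a)$ counted by these bundles are distinct. Each has $y\in F_a\cap B$ and $|F_a\cap B|\ge\ell+1$. Hence
$$hL\le\sum_{a:\,|F_a\cap B|>\ell}|F_a\cap B|\le(\ell+1)G(B).\qquad∎$$

We now specify the teams and complete the proof, taking $C$ sufficiently large.

*Choice of teams.* Let $C_3=2\bar\ell(\bar\ell+1)$. Form Team 3 from agents with $\ell_i\le J$ whose values $k_i$ sum to between $C_3m$ and $(C_3+1)m$. This is possible because every $k_i<m$. By (F1), the remaining agents contribute at least $(C-C_3-1)m$ to $\Psi(\sigma)$ for every $\sigma\in[J,m]$.

Let $U(\sigma)$ be the sum of $U_i(\sigma)$ over the remaining agents. It is continuous, and $U(m)\ge(C-C_3-1)m$. Let $s$ be the smallest $\sigma\in[J,m]$ with $U(\sigma)\ge(2C_1+1)m$.

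If $s=J$, all remaining agents form Team 1, and Team 2 is empty. Otherwise $U(s)=(2C_1+1)m$. Since each $U_i(s)<m$, we can split the remaining agents into two parts, each of weight at least $C_1m$. Team 2 is the part contributing more to $\Psi(s)$, and Team 1 is the other.

An agent that is not narrow at $s$ has $k_i\phi_i(s)/s\le eU_i(s)$. So when $s>J$, the narrow agents of Team 2 satisfy
$$\frac1s\sum_ik_i\phi_i(s)\ge\Big(\frac{C-C_3-1}2-e(2C_1+1)\Big)m\ge\frac{2m}{c_2}.\tag{6}$$

*Progress.* Let $\Phi_j=\sum_a(|\mathcal C(a)|-j)_+$. Training an agent on $B$ lowers $\Phi_j$ by at least the quantity (3), whatever its shortlists are.

For an agent with $\ell_i\le j$, choose $F_a\subseteq\mathcal C(a)$ of size $|\mathcal C(a)|-j+\ell_i$ when $|\mathcal C(a)|>j$, and let $F_a=\emptyset$ otherwise. Then $mr=\Phi_j$, and (3) is at least $G(B)$. Lemmas A.3 and A.4 therefore bound the decrease of $\Phi_j$ from below.

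After Team 1, Lemma A.2 gives $|\mathcal C(a)|\le\max\{s,\bar\ell\}$, so $r=\Phi_{\bar\ell}/m\le s$. Suppose $s>J$. Each narrow agent of Team 2 either makes $r$ zero or lowers it by at least $c_2k_i\phi_i(s)\sqrt{r/s}/m$. In the latter case it lowers $\sqrt r$ by at least $c_2k_i\phi_i(s)/(2m\sqrt s)$. By (6), these amounts sum to at least $\sqrt s$, so $r$ reaches zero.

In both cases, $|\mathcal C(a)|\le\max\{J,\bar\ell\}$ when Team 3 starts, and so $\Phi_J\le\bar\ell m$. By Lemma A.3, each agent of Team 3 either makes $\Phi_J$ zero or lowers it by at least $k_i/(2\bar\ell+2)$. These amounts sum to at least $\bar\ell m$. The final network is therefore $J$-wise. ∎

### Proof of Theorem IV.3(ii)

*Ranked pools.* For each $a$, fix a ranking of $\Theta$ with $a$ first. Let every agent observe $x=a$ under class $a$. When trained on $B$, agent $i$ uses a uniform prior. Its posterior is proportional to 2 on the first $\ell_i$ members of $B$ in the ranking for $x$, and to 1 on the others. Then $W_i(a)$ consists exactly of the first $\ell_i$ members of $B$ in the ranking for $a$, and Assumption II.2 holds.

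We need rankings whose top segments overlap little on subsets of all sizes simultaneously. Put $\nu=\bar\ell+1$.

We use the following theorem of Kollár, Rónyai and Szabó [14]. Over any field, a system
$$\prod_{j=1}^{\nu}(x_j-\alpha_{ij})=b_i,\qquad i=1,\dots,\nu,$$
has at most $\nu!$ solutions if $\alpha_{1j},\dots,\alpha_{\nu j}$ are distinct for each $j$.

Let $N(x)=\prod_{j=1}^{\nu}x^{q^{j-1}}$ be the norm from $\mathbb F_{q^\nu}$ to $\mathbb F_q$. Take $x_j=x^{q^{j-1}}$ and $\alpha_{ij}=-y_i^{q^{j-1}}$. It follows that, for distinct $y_1,\dots,y_\nu$ and any $b_1,\dots,b_\nu$,
$$\big|\{x:\ N(x+y_i)=b_i\text{ for all }i\}\big|\le\nu!.\tag{7}$$

**Lemma A.5.** *For $4^{\nu+1}\le\sigma\le m$, there are sets $T_a\subseteq\Theta$, $a\in\Theta$, with $\sum_a|T_a|\ge m\sigma/4^{\nu+1}$ and the following property. For every type $(k,\ell)$ with $\ell\le\bar\ell$ and every $k$-set $B$,*
$$G_\ell(B):=\sum_a(|T_a\cap B|-\ell)_+\le C_4\,k\min\{\sigma,\xi\}.$$
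*For $\ell=\bar\ell$, we also have $G_\ell(B)\le2^\nu k(k^\ell+\lambda)$.*

*Proof.* Choose a prime $q$ with $m^{1/\nu}/2<q\le m^{1/\nu}$, and identify $q^\nu$ of the classes with $\mathbb F_{q^\nu}$. Choose $V\subseteq\mathbb F_q\setminus\{0\}$ of size $\lceil\sigma(q-1)/m\rceil$, and put $\delta=|V|/(q-1)\ge\sigma/m$. For $a\in\mathbb F_{q^\nu}$, let
$$T_a^0=\{y\in\mathbb F_{q^\nu}:N(a+y)\in V\},$$
which has $\delta(q^\nu-1)$ elements. For the other classes, let $T_a^0=\emptyset$.

Take $j\le\nu$ distinct field elements, extend them to $\nu$ distinct elements, and sum (7) over the permitted values of the $b_i$. This shows that any $j$ distinct classes lie together in at most
$$\nu!\,|V|^jq^{\nu-j}\le\nu!\,\delta^jm\tag{8}$$
of the sets $T_a^0$.

Form $T_a$ by keeping each element of $T_a^0$ with probability $\rho=\sigma/(\delta m)$, independently over all elements and all $a$. The total size is binomial with mean at least $m\sigma/(2\cdot4^\nu)\ge16$. By Chebyshev's inequality, it is at least $m\sigma/4^{\nu+1}$ with probability at least $3/4$.

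For $\ell=\bar\ell$, use (8) with $j=\nu$, together with $|V|\le1+\sigma q/m$ and $q^\nu\le m$. This gives
$$G_\ell(B)\le\sum_a\binom{|T_a\cap B|}{\nu}\le k^\nu|V|^\nu\le2^\nu k(k^\ell+\lambda).$$

For the remaining bound, fix $B$ and $1\le j\le\min\{\nu,k\}$. Let $n_a=|T_a^0\cap B|$, $Y_a=|T_a\cap B|$ and $H_j=\sum_a\lfloor Y_a/j\rfloor$. Every $ju$-set is a union of $u$ distinct $j$-sets, so $\binom{n_a}{ju}\le\binom{n_a}j^u/u!$. Hence, for $z\ge1$,
$$\mathbb Ez^{\lfloor Y_a/j\rfloor}\le\sum_{u\ge0}z^u\,\mathbb E\binom{Y_a}{ju}=\sum_{u\ge0}z^u\rho^{ju}\binom{n_a}{ju}\le\exp\Big(z\rho^j\binom{n_a}j\Big).$$
By (8), $\rho^j\sum_a\binom{n_a}j\le\nu!\,m(k\sigma/m)^j$. Independence and Markov's inequality now give
$$H_j\ln z\le\nu!\,z\,m(k\sigma/m)^j+3k\ln(e\kappa),\tag{9}$$
except with probability $(e\kappa)^{-3k}$.

Use $z=e$ for $j=1$, and $z=e\xi/\lambda$ for $j=\ell+1\ge2$. Since $\binom mk\le(e\kappa)^k$, the probability that (9) fails for some $B$ and $j$ is at most $\sum_{k\ge2}ke^{-2k}<1/4$. Fix an outcome in which (9) always holds and the total size is as required.

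For $j=\ell+1$, we have $m(k\sigma/m)^j=k\lambda$ and $\ln z\ge1$. We also have $\xi\ln z=\xi+\ell\ln\kappa\ge\ln(e\kappa)$. Since $(Y-\ell)_+\le j\lfloor Y/j\rfloor$, inequality (9) yields
$$G_\ell(B)\le jH_j\le\nu(e\,\nu!+3)k\xi.$$
If $\sigma<\xi$, then (F4) gives $\ln(e\kappa)\le\kappa<e\sigma$. In that case (9) with $j=1$ yields $G_\ell(B)\le H_1\le e(\nu!+3)k\sigma$. ∎

Now suppose $\mathcal K_J\le m/(C\omega)$. If $\sum_ik_i<m/2$, then more than $m/2\ge J$ classes belong to no agent. They are all candidates, and we are done. So assume $\sum_ik_i\ge m/2$, and consider which term of $\mathcal K_J$ is small.

*Case 1: $\sum_{i:\ell_i\le J}k_i\le m/C$.* For $C>2$, this forces $J<\bar\ell$. Form $\lfloor m/(J+1)\rfloor\ge m/(2\bar\ell)$ disjoint groups of $J+1$ classes. Use a ranked pool in which each class in a group ranks the members of that group first.

For $C>2\bar\ell$, any assignment leaves some group disjoint from the subsets of all agents with $\ell_i\le J$. When the true class is in that group, every other agent shortlists all members of the group that it knows. All $J+1$ members are then candidates.

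*Case 2: $\Psi(\sigma_0)\le m/(C\omega)$ for some $\sigma_0\in[J,m]$.* Let $M=4^{\nu+2}$ and $\sigma=\min\{M\sigma_0,m\}$. By (F3), $\Psi(\sigma)\le M^{\bar\ell}m/(C\omega)$. For large $C$, this is less than $m/2\le\Psi(m)$. Hence $\sigma\ne m$, and so $\sigma=M\sigma_0\ge MJ$.

Apply Lemma A.5 at scale $\sigma$. In the ranking for $a$, place $a$ first, then $T_a\setminus\{a\}$, and then the other classes. Under class $a$, agent $i$ eliminates at most
$$(|T_a\cap\Theta_i|-\ell_i)_++\mathbf 1\{a\in\Theta_i\}$$
members of $T_a$. Summed over $a$, this is $G_{\ell_i}(\Theta_i)+k_i$.

If $\ell_i<\bar\ell$, then (F2) and the definition of $\omega$ give $\xi\le(e+\bar\ell)\,\omega\,(k_i^{\ell_i}+\lambda)$. Together with Lemma A.5 and $\phi_i\ge1$, this shows that every agent satisfies
$$G_{\ell_i}(\Theta_i)+k_i\le C_5\,\omega\,k_i\phi_i(\sigma).$$
For every assignment and sufficiently large $C$, it follows that
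$$\sum_a|\mathcal C(a)|\ge\frac{m\sigma}{4^{\nu+1}}-C_5\,\omega\,\sigma\Psi(\sigma)\ge\frac{m\sigma}{2\cdot4^{\nu+1}}\ge2mJ .$$
The network is not $J$-wise. ∎

### Proof of Corollary V.1

We first show that $\phi^{\ell+1}\ge\Lambda^\ell\lambda$ at every scale, by checking the three terms of $\phi$. We have $\sigma^{\ell+1}=\kappa^\ell\lambda$ and $\kappa\ge\Lambda$. Next, $k^\ell+\lambda\ge\max\{\Lambda,\lambda\}$. Finally,
$$\xi(\xi/\lambda)^{1/\ell}\ge\xi\Big(1+\frac{\ln(\xi/\lambda)}{\ell}\Big)=\xi+\ln\kappa\ge\Lambda .$$
Thus $\phi(\sigma)/\sigma\ge(\Lambda/\kappa)^{\ell/(\ell+1)}=(\sigma^*/\kappa)^\ell$.

Put $\hat\sigma=\max\{J,\sigma^*\}$ and $\zeta=\min\{1,(\hat\sigma/\kappa)^\ell\}$. The last bound and (F1) give $\phi(\sigma)/\sigma\ge\zeta$ for all $\sigma\ge J$. At $\sigma=\hat\sigma$ we have $\lambda\ge\Lambda$. Then $\phi\le2\lambda$ if $\Lambda=k^\ell$, and $\phi\le e\ell\lambda$ otherwise, by (F2). Since also $\phi\le\sigma$,
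$$nk\zeta\le\mathcal K_J\le e\ell\,nk\zeta .$$
Theorem IV.3 with $\omega=1$ gives the stated order.

For the last claim, take $n$ of that order with $\mathcal K_\ell\ge\ell^{\ell}Cm$. By (F3), $\Psi(\sigma)\ge Cm$ on all of $[1,m]$. Adding $\lceil C\kappa\rceil$ agents of type $(k,1)$ then gives $\mathcal K_1\ge Cm$. ∎

### Proof of Corollary V.2

Since $\Psi(m)=S$, we have $\mathcal K_\ell=\min_{\ell\le\sigma\le m}\Psi(\sigma)$. By (F3), this is within a factor $\ell^\ell$ of $\min_{1\le\sigma\le m}\Psi(\sigma)$. Put $\Pi=(QS^\ell/m^\ell)^{1/(\ell+1)}$.

By (F1),
$$\Psi(\sigma)\ge\max\Big\{\frac S\sigma,\ Q\min\big\{k_{\max}^{-\ell},(\sigma/m)^\ell\big\}\Big\}\ge\min\big\{\Pi,\ Q/k_{\max}^\ell\big\},$$
because $\Pi$ is a weighted geometric mean of $S/\sigma$ and $Q(\sigma/m)^\ell$.

By (F2),
$$\Psi(\sigma)\le eQ(\sigma/m)^\ell+\ell S\ln m/\sigma .$$
At $\sigma=(Sm^\ell/Q)^{1/(\ell+1)}$, which lies in $[1,m]$, the right side equals $(e+\ell\ln m)\Pi$. Both claims now follow from Theorem IV.3 with $\omega=1$. ∎
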